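# Shortest Paths from Pessimistic Initial Values in Direct Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for purely greedy Q-learning assume optimistic initial values, and a pessimistic learner is expected to stick to whatever works first. We ask what such a learner actually learns in a goal-directed task, when all Q-values start at a constant $c>0$ and the learning rate $\alpha$ is constant. If $c$ is small and $\alpha$ is small compared with $c$, we show that it settles on a shortest route to a goal in every deterministic task, although larger initial values can fail on the same task. More generally, it takes at most $k$ extra steps when $c$ is small but large compared with $\alpha^{k+1}$, and this exponent is sharp. In stochastic tasks it minimizes the best-case number of steps, regardless of probabilities and payoffs.

## 1 Introduction

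An optimistic learner begins with Q-values that are too high. It can afford to act greedily, since a neglected good action eventually looks better than the rest. Lim and DeJong (2005) express this as *admissibility*: with optimistic initial values and a small constant learning rate, the Q-values are unlikely to fall far below the optimal ones.

A pessimistic learner has no such protection. While one action is valued above the initial level, its competitors are never tried. Yet on Lim and DeJong's Task 1, pessimistic non-zero values learned faster than optimistic ones, while zero values did no better than a random walk. That task has only one successful policy, which leaves a natural question. When there are many ways to reach a goal, which one does a pessimistic learner keep?

One might expect the answer to get steadily worse as the initial value $c$ is lowered. Table 1 shows that it does not. It concerns a single deterministic task with one short and one long route, described in section 4.

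| Initial value | Route learned |
|---|---|
| $c=1$ (optimistic) | short |
| $c=1/2$ | long |
| $C\alpha\le c\le 1/C$ | short |
| $0\le c<(\alpha\gamma)^2$ | long, with high probability |

**Table 1.** Task 3 with $\gamma=0.9$ and small $\alpha$. The constant $C$ depends on the task.

Our main result (Proposition 2) is that the third row holds in every deterministic goal-directed task, and in a suitable form in every stochastic one.

The reason is a separation of time scales. After $t$ steps, a state at distance $j$ from a goal has gained about $(\alpha t)^j$ in value. It starts to attract the learner when this gain is comparable to $c$, near time $c^{1/j}/\alpha$. Until then, the decay of the initial values makes the learner rotate through its actions. For small $c$ these times are far apart, so each distance is finished before the next begins, as in breadth-first search. Only the distances with $\alpha^j>c$ pass too quickly. With $c=\alpha^m$ for a non-integer $m>0$ and $\alpha\to0$, the worst-case number of extra steps is exactly $\lfloor m\rfloor$.

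## 2 Previous Work

Optimality results for greedy value-based learning rest on optimism. This is the case for real-time dynamic programming (Barto, Bradtke and Singh, 1995) and for Q-learning in deterministic (Koenig and Simmons, 1996) and stochastic domains (Even-Dar and Mansour, 2001). Later finite-sample analyses use exploration bonuses (Jin et al., 2018) or randomized actions (Singh et al., 2026). Rashid et al. (2020) show by example that a pessimistic greedy learner can fail, and repair it with a count-based bonus.

For inadmissible initial values, the guarantees we know of weaken as the error grows. Dechter and Pearl (1985) bound the cost found by best-first search by the worst estimate along the best path. Shimbo and Ishida (2003) show that real-time search with a heuristic inflated by $1+\epsilon$ converges to within that factor of the optimum. Proposition 1 is a bound of this kind, and its proof adapts the induction of Lim and DeJong. Proposition 2 gives exact optimality where such bounds are vacuous.

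Matignon, Laurent and Le Fort-Piat (2006) observed that uniform initial values above the value of never reaching the goal produce systematic early exploration. The idea that a short route wins because it is reinforced sooner is familiar from ant foraging (Goss et al., 1989). Kious, Mailler and Schapira (2022) prove convergence to shortest paths for an ant model on series-parallel graphs. We are not aware of such a result for pessimistic Q-learning.

## 3 Q-Learning without Admissibility

A *task* is a finite MDP with non-terminal states $S$, a start state $s_0\in S$, and terminal states. The only reward is a payoff $R(g)\in[0,1]$ on entering a terminal state $g$, after which a new episode begins at $s_0$. A *goal* is a terminal state with positive payoff. The discount factor satisfies $0<\gamma<1$.

A *successor* of a pair $e=(s,a)$ is a state that follows it with positive probability. Let $N$ be the number of such transitions, and $p$ the smallest of their probabilities. A *route* is a sequence of these transitions that ends in a goal. Let $d(s)$ be the length of a shortest route from $s$, which we assume finite for all $s\in S$. Let $d_\pi(s)$ be the same quantity for routes that follow a policy $\pi$.

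At each time $t$ the learner executes a greedy pair $e$, with ties broken arbitrarily, observes $s'$, and sets

$$Q^{t+1}(e)=(1-\alpha)Q^t(e)+\alpha Y^{Q^t}(s').$$

The *target* $Y^Q(s')$ is $\gamma\max_aQ(s',a)$ for $s'\in S$, and $R(s')$ otherwise. We write $V^t(s)=\max_aQ^t(s,a)$. We assume $0<\alpha\le1$ and initial values in $[0,1]$, so all values stay in $[0,1]$.

We first establish what remains of admissibility for an arbitrary initial table. For $0<\theta\le1$, let $W$ be the unique solution of

$$W(e)=\theta\min\{Q^0(e),\,E[Y^W(s')\mid e]\},$$

whose right side is a contraction. For $\theta=1$, this is the value of a game in which an opponent may stop the learner at any pair $e$ and pay it $Q^0(e)$.

**Lemma 1.** *From any starting state, with probability at least $1-NT\exp(-p(1-\theta)^2/(2\alpha))$, we have $Q^t\ge W$ for all $t\le T$. In a deterministic task this holds surely for all $t$.*

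*Proof.* Draw the successive outcomes $s'_1,s'_2,\dots$ of each pair $e$ in advance. Let $\mu=E[Y^W(s')\mid e]$ and $b=\min\{Q^0(e),\mu\}$. There is nothing to prove for $e$ if $b=0$. Otherwise the variables $X_i=(b/\mu)Y^W(s'_i)$ are independent, lie in $[0,b/p]$ and have mean $b$. Put

$$Z_n=(1-\alpha)^nb+\alpha\sum_{i=1}^n(1-\alpha)^{n-i}X_i .$$

The squared weights of the $X_i$ sum to at most $\alpha$, and $E X_i^2\le b^2/p$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-\lambda(Z_n-b)}\le e^{\lambda^2\alpha b^2/(2p)}$ for $\lambda\ge0$. Therefore

$$\Pr(Z_n<\theta b)\le \exp(-p(1-\theta)^2/(2\alpha)).$$

Suppose $Z_n\ge\theta b$ for all pairs and all $n\le T$. If $Q\ge W$ has held up to the $n^{th}$ update of $e$, then its targets so far are at least $X_1,\dots,X_n$. Its new value is thus at least $Z_n\ge W(e)$, and the claim follows by induction on time. In a deterministic task $Z_n=b$. □

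**Proposition 1.** *In a deterministic task with positive initial values, every episode ends, and all but finitely many have return at least $\max_aW(s_0,a)$, where $\theta=1$. In particular, if all goals pay 1 and $Q^0\equiv c$, their length is at most $d(s_0)+\ln c/\ln\gamma$.*

*Proof.* Eventually only the pairs that are used infinitely often are updated. On these coordinates the update is a maximum-norm contraction. An asynchronous iteration of such a map, with each coordinate updated infinitely often, converges to its fixed point (Bertsekas and Tsitsiklis, 1989, Chapter 6).

Each of these pairs is greedy in the limit. Hence every late transition from $s$ to $s'$ satisfies $V^\infty(s)=\gamma V^\infty(s')$, or $V^\infty(s)=R(s')$ if $s'$ is terminal. Lemma 1 gives $V^\infty(s)\ge\max_aW(s,a)>0$. So episodes end, and late ones have return $V^\infty(s_0)$. In the special case, $\max_aW(s,a)=c\gamma^{d(s)-1}$, while a route of length $L$ returns $\gamma^{L-1}$. □

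### 3.1 Small Initial Values

Proposition 1 says nothing as $c\to0$, which is the case we now consider. Fix an integer $k\ge0$ and $0<\delta<1$. Let $\omega=1$ for a deterministic task and $\omega=\ln(3N/(\alpha^2\delta))$ otherwise. We assume that

$$Q^0\equiv c,\qquad C(\alpha\omega)^{k+1}\le c\le 1/C. \tag{1}$$

A *constant* depends only on the task, $\gamma$ and $k$, and $X\lesssim Y$ means that $X$ is at most a constant times $Y$. We use finitely many constants. None depends on $C$, which is chosen last. Times are rounded up where necessary.

Let $\eta=(1-\gamma)/4$ and $t^*=\lfloor\eta/(2\alpha)\rfloor$. For $0\le j\le \max_sd(s)+k$, the only range of $j$ we need, define

$$T_0=\omega,\qquad T_j=\omega+c^{1/j}/\alpha\quad(j\ge1),\qquad U_j=\eta\,c^{1/(j+1)}/\alpha .$$

For any constant $K$, condition (1) with $C$ large gives

$$K(T_j-\omega)<U_j<t^*/K\ \text{ for all } j,\qquad KT_j<U_j\ \text{ for } j\ge k. \tag{2}$$

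In Lemmas 2 to 7 all times are at most $t^*$, and we work on the following event:

(E) In any $m$ consecutive updates of a pair, each of its successors occurs at least $pm/2-\omega$ times.

For one transition and one block of outcomes drawn in advance, the count $X$ satisfies $Ee^{-X}\le e^{-pm/2}$. The requirement therefore fails with probability at most $e^{-\omega}$. There are at most $N\alpha^{-2}$ cases, so (E) has probability at least $1-\delta/3$. It always holds in a deterministic task.

Two elementary facts will be used throughout. First, targets are non-negative, so $m$ updates leave a value at least $1-\alpha m$ times what it was. Second, at most one action at a state has value above $c$, because that action is then the only one updated there.

**Definition 1.** *A pair is* locked *at time $t$ if its value exceeds $c$ at all times in $[t,t^*]$. A route is locked if all its pairs are, and a goal has a locked route of length 0. A pair is* informed *at time $t$ if one of its successors is a goal, or is a state whose value has reached $(1+\eta)c$ by time $t$.*

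A pair whose value reaches $(1+\eta)c$ is locked from then on, since $(1+\eta)(1-\eta/2)>1$. An uninformed pair has value at least $(1-\eta)c$ and target at most $\gamma(1+\eta)c\le(1-3\eta)c$. Each of its updates therefore lowers it by at least $\eta\alpha c$.

Let $n_t(e)$ and $n_t(s)$ count the updates of $e$ and the visits to $s$ before time $t$. Just before the $u^{th}$ uninformed update of a pair at $s$, we have $V(s)\le c-\eta\alpha c(u-1)$. Every pair at $s$ must have fallen this far. So if some pair at $s$ has had $u$ uninformed updates before time $t$, then

$$n_t(e)\ge\eta(u-1)\quad\text{for every pair } e \text{ at } s. \tag{3}$$

The next two lemmas bound from both sides the speed at which a payoff travels.

**Lemma 2.** *An informed pair has a successor with a locked route. If the pair is informed at a time $t<U_j$, the route can be taken to have length at most $j$.*

*Proof.* This is trivial if the successor is a goal. Otherwise, suppose a pair has value at least $c+y$ at some time up to $t$, where $y\ge\eta c$. Its excess over $c$ is a weighted sum of the excesses of its earlier targets, with total weight at most $\alpha t<1$. One of those targets was thus at least $c+y/(\alpha t)$. It came from a goal, or from a state with a pair of at least that value.

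Start at the successor with $y=\eta c$ and repeat this argument. Since targets are at most 1, we reach a goal after $L$ steps, where $(\alpha t)^L\ge\eta c$. Every pair on the way has reached $(1+\eta)c$ and is locked. If $t<U_j$, then $(\alpha t)^{j+1}<\eta c$, so $L\le j$. □

**Lemma 3.** *Suppose $s\in S$ has a locked route of length at most $j$ at time $t$, and is visited at least $m$ times in $[t,t')$. If $m/\omega$ exceeds a suitable constant, then $V^{t'}(s)\gtrsim(\alpha m)^j$.*

*Proof.* We use induction on $j$. Take a shortest locked route, with first pair $e$ and next state $s'\ne s$. All the visits use $e$. Split $m$ of them into an earlier and a later half. By (E), $s'$ occurs at least $pm/8$ times in each half.

If $s'\in S$, the induction hypothesis gives $V(s')\gtrsim(\alpha m)^{j-1}$ throughout the later half. If $s'$ is a goal, its payoff satisfies the same bound, as $\alpha m\le1$. Each target has weight at least $\alpha(1-\alpha t^*)\ge\alpha/2$ in $Q^{t'}(e)$. Summing over the occurrences of $s'$ in the later half proves the claim. □

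**Lemma 4.** *Suppose a successor of $e$ has a locked route of length at most $j$ at time $t$, and $e$ is updated $m$ times in $[t,t')$. Then, for a constant $K_1$,*

$$Q^{t'}(e)\ge\min\{Q^t(e),c\}+\alpha c\,(m-K_1T_j).$$

*Proof.* There is a constant $K$ such that, after the first $KT_j$ of these updates, this successor always gives a target of at least $8c/p$. For a goal this holds because $c$ is small. Otherwise it follows from (E), Lemma 3 and $(\alpha T_j)^j\ge c$. Applying (E) to the remaining updates,

$$Q^{t'}(e)\ge(1-\alpha m)\min\{Q^t(e),c\}+\frac\alpha2\cdot\frac{8c}p\left(\frac{p(m-KT_j)}2-\omega\right).$$

This is also true when the last bracket is negative. Take $K_1=2K+4/p$. □

A state with an informed pair must therefore commit soon. It may commit to a different pair, but only to one whose route is also short.

**Lemma 5.** *There is a constant $K_2$ with the following property. If $s$ has an informed pair at time $t$, and $t\le t'<U_j$, and $n_{t'}(s)\ge K_2(t+T_j)$, then $s$ has a locked route of length at most $j+1$ at time $t'$.*

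*Proof.* By Lemma 2, Lemma 4 applies to every pair that is informed by time $t'$, from the moment it becomes informed. Let $X=t+K_1T_j+1$. The pair informed at time $t$ keeps $V(s)\ge c(1-\alpha(X-1))$ at all times. Since only greedy pairs are updated, every pair at $s$ always has value at least $c(1-\alpha X)$.

Hence no pair at $s$ has more than $X/\eta$ uninformed updates. For large $K_2$, some pair at $s$ has more than $X+K_1T_j$ informed updates before $t'$. By Lemma 4 it is locked at time $t'$. Join it to the locked route of its successor. □

It remains to show that the right states are visited often enough. Call $s$ *busy* if $t\lesssim n_t(s)+\omega$ for all $t\le t^*$.

**Lemma 6.** *The start state is busy.*

*Proof.* Let $G\le n_t(s_0)$ be the number of arrivals at goals before time $t$. From the moment a pair is informed, it has a successor with a locked route, which we may take to have length at most $|S|$. Applying (E) along this route shows that the pair has $\lesssim G+\omega$ informed updates.

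For any $s\in S$, let $e$ and $s'$ be the first pair and the next state on a shortest route. By (3) and (E),

$$n_t(s)\lesssim n_t(e)+G+\omega\lesssim n_t(s')+G+\omega,$$

where the term $n_t(s')$ is omitted if $s'$ is a goal. Induction on $d(s)$ gives $n_t(s)\lesssim G+\omega$. Now sum over $s$. □

**Lemma 7.** *A busy state $s$ has a locked route of length at most $d(s)+k$ by a time $\lesssim T_{d(s)+k-1}$. Every non-terminal successor of its locked pair is busy.*

*Proof.* Let $d=d(s)$, and let $s=x_d,x_{d-1},\dots,x_1$ be the non-terminal states on a shortest route. Let $f(t)$ be the largest $i$ such that $x_i$ has an informed pair at time $t$. Then $f$ is non-decreasing and $f(0)\ge1$. If $f(t)=i$, all updates at $x_d,\dots,x_{i+1}$ have been uninformed, so (3) and (E) give

$$t\lesssim n_t(x_i)+\omega. \tag{4}$$

We show by induction that $f(t_i)\ge i$ for some $t_i\lesssim T_{k+i-1}$, starting from $t_1=0$. Given $t_i$, put $j=k+i-1$ and let $t'\ge t_i$ be a large constant multiple of $T_j$. By (2), $t'<U_j$. If $f(t')=i$, then (4) and Lemma 5 give $x_i$ a locked route of length at most $j+1$ at time $t'$. For $i=d$ this is the first claim.

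For $i<d$, let $t_{i+1}\ge t'$ be a large constant multiple of $T_{j+1}$, and suppose $f(t_{i+1})=i$. By (4), the number of visits to $x_i$ in $[t',t_{i+1})$ is at least a large multiple of $T_{j+1}$. Lemma 3 gives $V^{t_{i+1}}(x_i)\ge2c$. Then $x_{i+1}$ has an informed pair, a contradiction. This completes the induction.

For the second claim, let $e$ be the locked pair at $s$, and let $\sigma\le t_d$ be the first time at which $s$ has an informed pair. Since $s$ is busy, Lemma 5 gives a constant $K$ such that $e$ is locked by time $K(\sigma+T_j)$, provided that this time is below $U_j$.

Take the least $j\ge0$ with $2K(\sigma+\omega)<U_j$. By (2), we have $j\le d+k-1$ and the proviso holds. Minimality gives $T_j\lesssim\sigma+\omega$. Thus $e$ is locked by a time $\lesssim\sigma+\omega$.

For $t\le\sigma$, (3) gives $t\lesssim n_t(e)+\omega$. For $t>\sigma$, this bound at time $\sigma$ gives

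$$t\lesssim n_t(s)+\omega\lesssim n_t(e)+\sigma+\omega\lesssim n_t(e)+\omega .$$

The second claim now follows from (E). □

We can now prove the main result.

**Proposition 2.** *For every task, $\gamma$ and $k\ge0$, there is a constant $C$ such that the following holds under (1) with probability at least $1-\delta$. There is a policy $\pi$ such that, at every $s\in S$ reachable from $s_0$ under $\pi$,*

$$d_\pi(s)\le d(s)+k,$$

*and $\pi(s)$ is the only greedy action at $s$ whenever*

$$C\,T_{d(s)+k-1}\le t\le e^{1/(C\alpha)}.$$

*In a deterministic task this holds surely, and with no upper limit on $t$.*

*Proof.* Assume (E), and let $\pi$ choose the locked action wherever there is one. By Lemma 6 and at most $|S|$ applications of Lemma 7, every state reachable under $\pi$ is busy, and has a locked route of the stated length by the stated time. Locked routes follow $\pi$, and a locked action is the only greedy one. This proves the claim up to time $t^*$.

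By (2), each reachable state has $\gtrsim1/\alpha$ visits between the locking of its route and $t^*$. Lemma 3 gives $Q^{t^*}(s,\pi(s))\ge\kappa$ for a constant $\kappa>0$, which we take below every goal payoff. Apply Lemma 1 with initial table $Q^{t^*}$ and $\theta=1/2$. By induction on $d_\pi(s)$,

$$W(s,\pi(s))\ge\kappa\,(p\gamma/2)^{d_\pi(s)},$$

which exceeds $c$ for large $C$. So $\pi(s)$ remains the only greedy action as long as $Q\ge W$.

In a deterministic task this is forever. Otherwise it lasts for $e^{1/(C\alpha)}$ steps, except with probability

$$Ne^{1/(C\alpha)-p/(8\alpha)}\le Ne^{-\omega}\le\delta/3 .$$

Here we used that $C$ is large and, by (1), that $\alpha\omega$ is small. □

In a deterministic task whose goals pay equally, the case $k=0$ says that the learner becomes exactly optimal from $s_0$.

For $k=0$ and $d=d(s_0)\ge2$, the start state commits after order $c^{1/(d-1)}/\alpha$ steps. This order is exact when $s_0$ has more than one action. Indeed, no pair at $s_0$ is informed before $U_{d-2}$ by Lemma 2, so each is used $\gtrsim U_{d-2}$ times by (3) and Lemma 6.

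By contrast, with $c=1$ in a deterministic task, every action at $s_0$ must fall in the limit to at most $\gamma$. That takes at least $(1-\gamma)/\alpha$ uses. At the same small learning rate, the pessimistic learner therefore commits sooner than the optimistic one.

## 4 Examples

We now show that neither inequality in (1) can be dropped. Task 3 is deterministic and has one goal, which pays 1. A *corridor* is a chain of states, each with a single action, that ends in the goal. At $s_0$, one *short action* enters a corridor of $j\ge0$ states. Another $M>\ell$ *long actions* all enter one corridor of $\ell>j$ states. A long action costs $\ell-j$ extra steps.

**Proposition 3.** *Consider Task 3 with $Q^0\equiv c$.*

*(a) If $0\le c<(\alpha\gamma)^\ell$ and ties are broken uniformly, then the short action is never tried, with probability at least $1-(\ell+1)/(M+1-\ell)$.*

*(b) Let $j\ge1$ and $c>0$. Suppose that for some $\tau>0$,*

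$$\gamma^\ell\Pr(\mathrm{Poisson}(\tau)\ge\ell)>c,\qquad M>\frac{36\,\tau}{(1-\gamma)^2c^{1/j}} .$$

*Then for all sufficiently small $\alpha$, the short action is used only finitely often.*

*Proof.* After $n$ passes through a corridor of $i\ge1$ states, induction on $n$ shows that its first state has value

$$c\sum_{h<i}\gamma^h\Pr(B=h)+\gamma^{i-1}\Pr(B\ge i),\qquad B\sim\mathrm{Binomial}(n,\alpha). \tag{5}$$

(a) In each of the first $\ell+1$ episodes, an untried short action is tied with at least $M-\ell$ untried long ones. So with the stated probability it is not chosen in these episodes. After $\ell$ passes, (5) shows that the target of a long action is always at least $(\alpha\gamma)^\ell>c$. The action chosen in episode $\ell+1$ has value at least $c$, so it is above $c$ from then on.

(b) For small $\alpha$, (5) shows that the long actions have targets above $c$ after $\lceil\tau/\alpha\rceil\le2\tau/\alpha$ passes. Each earlier pass increases their total shortfall below $c$ by at most $\alpha c$, and later passes do not increase it. With $b=(1-\gamma)c/3$, we therefore always have

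$$V(s_0)\ge c-2\tau c/M>c-b^{1+1/j}/2 .$$

Now consider the first $\lfloor b^{1/j}/\alpha\rfloor$ uses of the short action. Since $\Pr(B\ge j)\le(\alpha n)^j\le b$, its target is at most $\gamma(c+b)\le c-2b$. Its value when used is at least $c-b$, so each use lowers it by at least $\alpha b$. After these uses it has fallen by at least $b^{1+1/j}/2$, and it is never greedy again. □

Part (a), with $j=0$ and $\ell=k+1$, gives $k+1$ extra steps when $c<(\alpha\gamma)^{k+1}$. So the exponent in (1) is sharp for every $k$.

Part (b), with $j=1$ and the largest $\ell$ such that $\gamma^\ell>c$, shows that the length bound of Proposition 1 is attained to within two steps, however small $\alpha$ is. Taking $j=1$, $\ell=2$ and $M$ large in Propositions 1 to 3 gives Table 1.

The constant $C$ must be exponentially large on some tasks. For large $j$, take $\ell=j+1$, $c=2^{-j(j+1)}$ and $\tau=3\ell2^{-j}/\gamma\le1$. Then

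$$\gamma^\ell\Pr(\mathrm{Poisson}(\tau)\ge\ell)\ge e^{-1}(\gamma\tau/\ell)^\ell>c,$$

and (b) applies with $M=O(j)$. A task with $O(j)$ pairs thus requires $C>2^{j(j+1)}$ for $k=0$.

At $c=0$ the rotation (3) disappears. In a deterministic task with uniform tie-breaking, each episode is then a random walk until it terminates or meets a state of positive value. If it meets a goal or such a state, the preceding state commits at once. This is the growth rule of diffusion-limited aggregation (Witten and Sander, 1981).

### 4.1 Stochastic Problems

The distance $d(s)$ ignores both probabilities and payoffs. Suppose one action wins 0.01 at once with probability 0.01 and otherwise fails, while another surely wins 1 in two steps. By Proposition 2 with $k=0$, the learner settles on the first. Very low initial values thus lead it to prefer an early gamble to a sure and much larger payoff.

The result also applies to the two tasks of Lim and DeJong, with payoffs rescaled and no limit on episode length. In Task 1, any policy that can reach the goal is optimal, so the learner succeeds for every $k$. In Task 2 the goals are equally distant, and our result does not choose between them. If either is moved one step closer, the learner with $k=0$ heads for that one whatever it pays. Their experiments use random initial values and $\epsilon$-greedy exploration, so we do not claim to account for their curves quantitatively.

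## 5 Conclusion

Admissibility is not the only way for a greedy learner to find an optimal policy. From a small positive constant and with a smaller learning rate, standard Q-learning carries out a breadth-first search backward from the goals. Its performance is not monotone in the initial value, and each further factor of $\alpha$ in that value costs one step in the worst case.

These results describe what the learner converges to. They do not give an efficient algorithm, since the required parameters can be exponentially small in the size of the task. We leave open whether polynomially small parameters suffice for natural classes such as grid mazes, and what replaces Proposition 2 when the initial values are random.
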